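# Strange attracting cycles of a fourth and fifth order parametric family on quadratic polynomials: density and measure of the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Maroju, Magreñán, Sarría and Kumar select the parameter θ of a three-step family by requiring that its free critical points converge to the roots of a quadratic polynomial. We show that no positive θ meets this requirement, and we ask how many positive parameters really fail. For quadratic polynomials with distinct roots, the method converges from almost every complex starting point when −1/4 ≤ θ ≤ 0, where θ = 0 stands for the frozen-derivative variant. In contrast, it has a strange attracting cycle for an open dense set of θ in (0, 13/8) ∪ (167/88, ∞). This statement uses a theorem from a preprint of Clark and van Strien. Nevertheless, for small τ the measure of the failing parameters in (0, τ) lies between two positive constant multiples of τ².

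**Keywords** Iterative methods · General convergence · Parameter spaces · Complex dynamics · Real dynamics

**Mathematics Subject Classification** 65H04 · 37F10 · 37E05

## 1 Introduction

A local convergence theorem for an iterative method applied to

$$F(x)=0 \tag{1}$$

describes the iterates near a solution. Farther away, open sets of starting points may be attracted by a *strange* cycle, that is, a cycle which is not a solution. This already happens for Newton's method on cubic polynomials [4], and no rational iteration without memory avoids failure in degree four or more [5]. Parametric families are therefore tested on quadratic polynomials, by following their free critical points [6–8].

Maroju et al. [1] consider the two steps of Ezquerro and Hernández [2],

$$y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\qquad z_n=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(y_n)\big),$$

followed by one of

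$$x_{n+1}=z_n-F'(x_n)^{-1}F(z_n), \tag{2}$$

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n). \tag{3}$$

Both methods have order at least four, and (3) has order five for θ = 1 [3]. In [1] the convergence balls are studied for θ ∈ (2 − √2, 2). Two parameter planes of (3) are also drawn, with the advice to choose θ where the free critical points converge to the roots.

We will see that this advice excludes every positive θ, because a pair of critical points is trapped on an invariant circle. A trapped critical point need not produce an attracting cycle. So we ask: *for which positive θ does method (3) actually fail on quadratic polynomials?*

By affine invariance it is enough to take F(x) = x² − 1. We call a real θ *convergent* if the starting points attracted to ±1 form a dense set of full measure in ℂ. Let 𝒩 be the set of real parameters that are not convergent, and let ℬ ⊂ 𝒩 be the set of those with a strange attracting cycle. We prove three facts.

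- 𝒩 does not meet [−1/4, 0] (Theorem 1).
- ℬ contains an open dense subset of (0, 13/8) ∪ (167/88, ∞) (Theorem 2).
- Both ℬ ∩ (0, τ) and 𝒩 ∩ (0, τ) have measure of exact order τ² as τ → 0 (Theorem 3).

Thus the convergent parameters in (0, 13/8) form a nowhere dense set of positive measure.

The symmetry behind the invariant circle is common to Newton-like methods [7], and critical points on that circle occur in the Chebyshev–Halley family [6]. Density of attracting cycles is known for the real quadratic family [9, 10] and for nontrivial analytic quasiquadratic families [11]. Our maps are not unimodal, so we use the manifold theorem of Clark and van Strien [12]. They also announce a density theorem for general analytic families, which we do not use. Only Theorem 2 depends on [12].

Theorem 3 is a quantitative result of Jakobson type [13]. We take bound periods from Benedicks and Carleson [14], and distortion sums and parameter boxes from Tsujii [15] and Gao and Shen [16]. Maps with logarithmic singularities, like those in Sect. 4, are treated in [17]. To our knowledge, these works give positive measure or full density of the good parameters, but not the exact order of the exceptional set. We obtain that order by a recursion over all recurrence thresholds at once.

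The paper is arranged in six sections. Section 2 locates the critical points. Density is proved in Sect. 3 and the measure estimate in Sect. 4. Section 5 contains the real dynamics and some examples, and Sect. 6 the conclusions.

## 2 Rational operator and critical points

Let $R=R_\theta$ be the operator of (3) for x² − 1. It is Möbius conjugate to the operator G(z, θ) of [1].

**Lemma 1** *Put $h=1-x^{-2}$. Then $R(x)=x\varphi(h)$, where*

$$\varphi(h)=1-\frac h2-\frac{h^2}8-\frac{h^3(8+h)}{64(2-\theta h)}.$$

*Moreover,*

$$R'(x)=-\frac{h^3Q(h)}{64(2-\theta h)^2},\qquad \frac{R(x)^2-1}{x^2-1}=\frac{h^3(8+h)\Pi(h)}{4096(2-\theta h)^2}, \tag{4}$$

*with*

$$Q=5\theta h^2-2(12\theta^2-9\theta+7)h+64(\theta-1),\qquad \Pi=16(2-\theta h)(4-4\theta+h)+h^2(8+h).$$

*The operator of (2) is $R_0$, whatever its parameter.*

*Proof* The first two steps give $y=x(1-\theta h/2)$ and $z=x(1-h/2-h^2/8)$. Hence $z^2-1=x^2h^3(8+h)/64$. Now use $R=z-(z^2-1)/(2y)$ and $R'=\varphi+2(1-h)\varphi'$. Method (2) replaces y by x in the last step. □

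The map R is odd, and it has degree 8 unless θ ∈ {−1/4, 13/8}. Its critical points are ±1, the point 0, which is mapped to ∞, and the *free* critical points given by Q(h) = 0. At infinity,

$$R(x)\sim\mu x,\qquad \mu=\frac{3(13-8\theta)}{64(2-\theta)}.$$

So ∞ is an attracting fixed point for 167/88 < θ < 89/40. It is a repelling fixed point, with 0 < μ < 1, for θ < 13/8 and for θ > 89/40. We also have

$$Q(1)=-3(\theta-2)(8\theta-13),\quad Q(2)=-4(12\theta^2-30\theta+23)<0,\quad Q(2/\theta)=\frac{4(4\theta+1)(\theta-2)}{\theta}.$$

For real θ, the circles ℝ ∪ {∞} and 𝕀 = iℝ ∪ {∞} are invariant. For θ > 0, the polynomial Q has roots $h_-<2<h_+$, with $h_+\ne2/\theta$. Therefore

$$\pm i\xi_c,\qquad \xi_c=(h_+-1)^{-1/2},$$

are critical points whose orbits stay in 𝕀. **Hence, for every θ > 0, two free critical points never converge to a root.** If θ > 0 lies outside [13/8, 2], then Q(1) < 0, so $h_-<1$ and the other free critical points are real.

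**Lemma 2** *Let −1/4 ≤ θ ≤ 1. Every real x with |x| ≥ 1 converges to a root. So does every free critical point, except $\pm i\xi_c$ when θ > 0.*

*Proof* We have

$$z-1=\frac{(x-1)^3(3x+1)}{8x^3},\qquad z+1=\frac{(x+1)^3(3x-1)}{8x^3},\qquad R-1=(z-1)\Big(1-\frac{z+1}{2y}\Big).$$

For x > 1 we get y > z > 1. Hence 1 < R(x) < z < x, and the orbit tends to 1.

For θ = −1/4 we have $R'=5h^3/16$, so there are no free critical points. For −1/4 < θ ≤ 1, the polynomial Q has a largest root $h_0\le0$, and $2-\theta h>0$ on $[h_0,0]$. By (4), R decreases between the corresponding critical point in (0, 1] and the point 1. So its critical value is at least 1.

For −1/4 < θ < 0 there is one more root of Q, and it is smaller than 2/θ. The corresponding x > 0 satisfies x < 1/3 and y < 0. Since $(x+1)^3>2x^2(3x+1)$,

$$z+1<\frac{9x^2-1}{4x}<2y<0,$$

and again R(x) > 1. □

We use the standard facts of complex dynamics in [18]. We also use the following result of Rivera-Letelier [20]. Suppose that a rational map has no parabolic cycles, that its Julia set is not the whole sphere, and that

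$$\sum_n|(R^n)'(w)|^{-1}<\infty \tag{5}$$

in the spherical metric, for every critical value w in the Julia set. Then the Julia set has zero area.

**Lemma 3** *Let −1/4 ≤ θ ≤ 1. If θ > 0, assume (5) for $w=R(i\xi_c)$. Then θ is convergent.*

*Proof* A strange attracting or parabolic cycle would attract a critical point. This is excluded by Lemma 2, by (5), and because ∞ is repelling.

The boundary of a rotation domain lies in the closure of the postcritical set and in the Julia set, hence in 𝕀. Such a domain would contain an open half-plane bounded by 𝕀, and with it a root. This is impossible.

So the Fatou set is the union of the basins of ±1, and it is dense. Its complement has zero area by [20]. □

The case θ ≤ 0 of Lemma 3 is our first result.

**Theorem 1** *Every θ ∈ [−1/4, 0] is convergent. In particular, for every quadratic polynomial with distinct roots, method (2) converges from almost every complex starting point.*

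## 3 Density of strange attracting cycles

In this section Λ is either (0, 13/8) or (89/40, ∞). The *far end* of Λ is 0 in the first case and ∞ in the second.

Write $R(i\xi)=if(\xi)$. Since R is odd, it induces an analytic map $g_\theta$ of [0, 1] in the coordinate $v=1/h=\xi^2/(1+\xi^2)$. The point 1 is fixed, with multiplier $\mu^{-2}>1$. The point 0 is critical of order 5 and is mapped to 1. The interior critical points are $v_+=1/h_+$ and the preimages of 0 and 1. Put

$$E=\{\theta\in\Lambda:\ g_\theta^n(v_+)\in\{v_+,1\}\text{ for some }n\ge1\}.$$

For θ ∉ E, the interior critical points are quadratic and the orbit of $g_\theta(v_+)$ avoids them. On an interval disjoint from E they move continuously, and their itineraries are constant.

**Lemma 4**

(i) *Fix n. For θ near the far end, $v_+<g^n_\theta(v_+)<\dots<g_\theta(v_+)<1$, and these n iterates lie in the last lap of $g_\theta$.*

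(ii) *For all but countably many θ ∈ Λ, the orbit of $v_+$ is infinite and $g_\theta$ has no neutral cycle in [0, 1].*

(iii) *If $g^n_{\theta_1}(v_+)=1$, then $\theta_1$ is accumulated from both sides by parameters for which $v_+$ is periodic.*

*Proof* (i) As θ → 0, we have $h_+\sim14/(5\theta)$ and $|f(\xi_c)|\asymp\theta^{-7/2}$. As θ → ∞, we have $h_+\sim24\theta/5$ and $\varphi(h_+)\sim-h_+^2/20$. In both cases $v_+\to0$ and $g_\theta(v_+)\to1$, with $g_\theta(v_+)\neq1$. On a fixed neighbourhood of 1, the maps $g_\theta$ converge to a diffeomorphism for which 1 is repelling. This gives (i).

(ii) The functions $\theta\mapsto g^n_\theta(v_+)$ are analytic on Λ. By (i) they are pairwise distinct, and none is identically 1. This proves the first claim.

The parameters for which $R^n_\theta$ has a multiple fixed point are zeros of a discriminant, which is a polynomial in θ. It does not vanish at θ = 0, because $R_0$ has degree 8 and no parabolic cycle. A neutral cycle of $g_\theta$ in [0, 1] has multiplier ±1, so the second claim follows.

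(iii) We first find points $\zeta_k(\theta)\to\infty$, continuous in θ near $\theta_1$, such that $f^k(\zeta_k)=\xi_c$.

If θ < 13/8, then f maps $(\sqrt{\theta/(2-\theta)},\infty)$ increasingly onto ℝ, and f(ξ) < ξ there. We pull $\xi_c$ back along this branch.

If θ > 89/40, then f increases on $[\xi_c,\infty)$. The equation φ = 1 reads

$$h^3+8(1-\theta)h^2+16(1-2\theta)h+64=0.$$

The left side is positive at 0 and negative at 1, so it has exactly one root h > 1. Thus f has exactly one positive fixed point $\xi^*$. If $\xi^*\ge\xi_c$, the interval $[\xi_c,\xi^*]$ is invariant, which is not the case at $\theta_1$. Hence f(ξ) < ξ on $[\xi_c,\infty)$ for θ near $\theta_1$, and we pull back along this branch.

For $\theta_2\ne\theta_1$ close to $\theta_1$, the value $|f^n_{\theta_2}(\xi_c)|$ is finite. It is therefore smaller than some $\zeta_k(\theta_2)$. At $\theta_1$ it is infinite. At an intermediate parameter $|f^n(\xi_c)|=\zeta_k$, and there $v_+$ is periodic. □

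We now state the result we need from [12].

**Theorem A** (Clark and van Strien) *Let 𝒜 be the space of real analytic maps of [−1, 1] that map the boundary into itself, have hyperbolic repelling boundary, and have a prescribed number of critical points, all interior and of prescribed orders. Suppose that all cycles of $f_*\in\mathcal A$ are hyperbolic. Consider the maps in 𝒜 that have only hyperbolic cycles and are conjugate to $f_*$ by an increasing homeomorphism matching the critical points. They form an embedded real analytic submanifold of 𝒜.*

Such a submanifold is locally a zero set of analytic functions. So an analytic arc through $f_*$ that lies in it on one side of $f_*$ also lies in it on the other side, near $f_*$.

**Lemma 5** *Let $\theta_*\in\Lambda\setminus E$. Suppose that for $\theta=\theta_*$, and for all nearby θ on one side of $\theta_*$, the map $g_\theta$ has only repelling cycles in [0, 1] and is conjugate to $g_{\theta_*}$ by an increasing homeomorphism. Then a neighbourhood of $\theta_*$ is disjoint from E.*

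*Proof* The endpoint 0 is critical, so we enlarge the interval before using Theorem A.

Let $H_\theta$ be the time-one map of $\dot\alpha=(\log\mu^{-2})\sin\alpha$ on [0, 2π]. It has repelling fixed points 0 and 2π and an attracting fixed point π. Its multiplier at 0 equals that of $g_\theta$ at 1. Attach [0, 2π] to the right of v = 1 by identifying the Koenigs coordinates at these two points. Then $g_\theta$ and $H_\theta$ form a single analytic map.

Near v = 0 there is an increasing analytic coordinate β with $\alpha(g_\theta(v))=-\beta^5$. Attach the interval $-(2\pi)^{1/5}\le\beta\le0$ to the left of 0, and map it by $\alpha=-\beta^5$.

The gluings are analytic in θ, so the enlarged intervals are the fibres of an analytic surface. By Grauert's embedding theorem [21], a smooth function that increases along the fibres can be approximated in $C^1$ by an analytic one. After an affine normalization on each fibre, we obtain an analytic arc in 𝒜.

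The given conjugacies extend to the right piece, since the maps $H_\theta$ are mutually conjugate. They extend to the left piece by pullback. The new cycles are hyperbolic. By Theorem A, all maps with θ near $\theta_*$ are conjugate to the one at $\theta_*$, with matching critical points. Hence these θ are not in E. □

**Theorem 2** *The set ℬ contains an open dense subset of (0, 13/8) ∪ (167/88, ∞). In particular, θ = 1 is a limit of parameters in ℬ from both sides.*

*Proof* We know that (167/88, 89/40) ⊂ ℬ, and attracting cycles persist for θ ∈ Λ. So it suffices to exclude an open interval J ⊂ Λ disjoint from ℬ.

By Lemma 4(iii), such a J is disjoint from E. Let $J^*\supset J$ be the maximal open interval in Λ disjoint from E. Choose $\theta_0\in J$ as in Lemma 4(ii). All cycles of $g_{\theta_0}$ in [0, 1] are repelling, and there are no wandering intervals [19, Ch. IV]. So distinct points have distinct itineraries. The orbit of $v_+$ is infinite, and hence its itinerary is not eventually periodic.

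Consider any θ ∈ Λ ∖ E with the same laps and the same critical itineraries. A non-repelling cycle of $g_\theta$ in [0, 1] would give an attracting or parabolic cycle of R in iℝ ∖ {0}. That cycle would attract a critical point. The real critical points stay in ℝ ∪ {∞}, so it would attract $i\xi_c$ or $-i\xi_c$. The itinerary of $v_+$ would then be eventually periodic, which it is not. Therefore all cycles of $g_\theta$ in [0, 1] are repelling, and $g_\theta$ is conjugate to $g_{\theta_0}$ [19, Sect. II.3]. This applies to every $\theta\in J^*$.

Suppose that $J^*$ has an endpoint $\theta_*\in\Lambda$. At $\theta_*$ the point $v_+$ is not periodic, since otherwise nearby parameters in $J^*$ would have an attracting cycle. It does not land on 1, by Lemma 4(iii). So $\theta_*\notin E$, and by continuity $g_{\theta_*}$ has the same laps and itineraries as $g_{\theta_0}$. Lemma 5 now contradicts the maximality of $J^*$.

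Hence $J^*=\Lambda$. By Lemma 4(i), the common itinerary of $g_\theta(v_+)$ stays in the last lap forever. This is a contradiction. □

## 4 Measure of the non-convergent parameters

Throughout this section τ is small, $\sigma=\sqrt\tau$, and $\theta=e^a\in[\tau/4,2\tau]$. We will fix small constants $\kappa,\kappa_1$, then a large constant K, and then take τ small enough. The constants C, and those implicit in ≍, do not depend on K, τ, θ or the number of iterations.

### 4.1 One step on the imaginary axis

Define the odd map U by $R(i\sinh u)=i\sinh U(u)$. Then $v=1/h=\tanh^2u$. Define b, c > 0 by

$$\tanh^2b=\theta/2,\qquad \tanh^2c=1/h_+\sim5\theta/14.$$

The map U has logarithmic poles at 0 and ±b, and critical points at ±c. We have $c\asymp b\asymp b-c\asymp\sigma$, and $\partial_ab,\partial_ac=O(\sigma)$. Put

$$d(u)=\min\{1,\operatorname{dist}(u,\{0,\pm b,\pm c\})\},\qquad \omega(u)=\cosh^{-2}u,$$

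$$Z=\{u:\ \big||u|-c\big|\le(b-c)/2\}.$$

**Lemma 6**

(a) *Off Z, $|U'|\asymp1/d$ and $|U'|\ge e^{\omega/4}$. On Z, $|U'|\asymp d/\tau$.*

(b) *$|U''/U'|\le C\omega/d$ and $|\partial_a\log|U'||\le C\sigma\omega/d$.*

(c) *$|\partial_aU/U'|\le C\tau/d$ and $|(\partial_aU)(c)|\asymp1$.*

(d) *$|U(u)|\le|u|+C\log(2/d)$ and $U(c)=\frac72\log(1/\theta)+O(1)$. As $u\to+\infty$, $U(u)=u+\log\mu+O(\omega)$ and $U'(u)=1+O(\omega)$, where $\log(1/\mu)=\log(128/39)+O(\theta)>1.1$.*

*Proof* The second expression in (4) equals $\cosh^2U/\cosh^2u$. It is at most $Cd^{-14}$, it is $\asymp\theta^{-7}$ at c, and it is $\mu^2+O(\omega)$ at infinity. Also $\varphi(h_+)>0$. This gives the statements on U in (d). Next, (4) yields

$$U'=\frac{-h^{3/2}Q}{|2-\theta h|\sqrt{(8+h)\Pi}}=W_\theta(v)\,\frac{v-\tanh^2c}{|\tanh u|\,|v-\tanh^2b|}, \tag{6}$$

$$|\partial_\theta U|=\frac{h^2}{|2-\theta h|}\sqrt{\frac{8+h}{\Pi}}\asymp\frac1{|v-\tanh^2b|}.$$

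Here $W_\theta(v)$ is positive and jointly analytic for v ∈ [0, 1] and θ near 0. At h = 1 we have $\Pi=(13-8\theta)^2$, so $U'(\infty)=1$ for all small θ. These formulas give (b), (c), the rest of (d), and both comparisons in (a).

It remains to prove $|U'|\ge e^{\omega/4}$ off Z. For |u| below a small absolute constant, this follows from $|U'|\asymp1/d$. For θ = 0 and h ≥ 1,

$$h^2(7h+32)^2-(8+h)\Pi=48h^4+432h^3+928h^2-384h-1024\ge0.$$

So $U_0'\ge1/|\tanh u|\ge e^{\omega/2}$. For |u| above that constant, $\log U'_\theta-\log U_0'$ is analytic in (θ, ω). It vanishes for θ = 0 and for ω = 0, so it is O(θω). □

### 4.2 The critical orbit

Write $u_k=U^k(c)$, $d_k=d(u_k)$, $\omega_k=\omega(u_k)$, and

$$s_n=\sum_{k=1}^n\omega_k,\qquad D_n=|(U^{n-1})'(u_1)|,\qquad A_n=D_n+\sum_{k=1}^{n-1}\frac{\omega_kD_k}{d_k}.$$

The sum $s_n$ is a clock that almost stops during excursions towards infinity. By Lemma 6(a), $A_n$ is nondecreasing. Since $\omega_k\ge1/C$ whenever $d_k<1$, we have $D_k/d_k\le CA_n$ for k < n.

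We say that θ is *(δ, n)-regular* if

$$d_k\ge\delta\exp(-s_k^{1/3})\qquad(1\le k\le n).$$

**Lemma 7** *For small κ, if $d_1,\dots,d_{n-1}>0$ and $|y-u_1|\le\kappa/A_n$, then $|(U^{k-1})'(y)|/D_k\in[1/2,2]$ for all k ≤ n.*

*Proof* Suppose that this holds up to some k < n on the segment from $u_1$ to y. For i ≤ k, the image of the segment under $U^{i-1}$ has length at most $2D_i|y-u_1|\le C\kappa d_i$. By Lemma 6(b), the logarithm of the next ratio is at most $C|y-u_1|A_n\le C\kappa$ in absolute value. □

Assume that θ is (Kτ, n − 1)-regular. For j < n with $u_j\in Z$, put

$$\eta_j=|U(|u_j|)-u_1|\asymp d_j^2/\tau.$$

If $\eta_j\le\kappa$, let p = p(j) be the largest integer p ≤ n with $\eta_jA_p\le\kappa$. For 1 ≤ i ≤ p, Lemma 7 gives

$$\big||u_{j+i}|-|u_i|\big|\le2\eta_jD_i\le2\kappa,\qquad 0.9\le\frac{\omega_{j+i}}{\omega_i}\le1.1,\qquad |(U^i)'(u_j)|\asymp\frac{d_jD_i}{\tau}. \tag{7}$$

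If p < n, there is q ≤ p such that

$$\eta_jD_q\ge\frac{d_q}{C(1+s_q)^2}. \tag{8}$$

Indeed, we have $D_{p+1}\le CD_p/d_p$ and $\sum_k\omega_k(1+s_k)^{-2}\le1$. Therefore

$$\kappa/\eta_j<A_{p+1}\le C\max_{k\le p}(1+s_k)^2D_k/d_k.$$

Call j *deep* if $u_j\in Z$ and $|U'(u_j)|<2$. At every other time, $|U'(u_j)|\ge e^{\omega_j/4}$.

**Lemma 8** *Let K be large and let θ be (Kτ, n − 1)-regular. Then:*

(i) *$D_k\ge\exp(\sqrt{s_k}-2)$ for k ≤ n.*

(ii) *Every deep j < n admits q with 1 ≤ q ≤ p(j) and $|(U^q)'(u_j)|\ge1$.*

(iii) *$|u_k|\le C(\log(1/\tau)+s_k^{1/3})$ for k ≤ n. For each integer L ≥ 1, at most $C(\log(1/\tau)+L^{1/3})$ times k ≤ n satisfy $L-1<s_k\le L$.*

*Proof* We prove (i) by induction on k, and obtain (ii) along the way.

Let j < k be deep and put $\ell=s_j^{1/3}$. Then $K\tau e^{-\ell}\le d_j\le C\tau$. So $\ell\ge\log(K/C)$ is large, and $\eta_j\le\kappa$. Let $q_*$ be the first index with $s_{q_*}\ge16\ell^2$. Since $s_{q_*}\le25\ell^2<s_j$, we have $q_*<j$. Write $G_q=|(U^q)'(u_j)|$.

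If $p(j)\ge q_*$, take $q=q_*$. By (7) and the induction hypothesis,

$$G_q\ge C^{-1}Ke^{-\ell+\sqrt{s_q}}\ge C^{-1}Ke^{3\sqrt{s_q}/4}.$$

If $p(j)<q_*$, take q as in (8). Then

$$G_q^2\asymp\frac{\eta_jD_q^2}{\tau}\ge\frac{d_qD_q}{C\tau(1+s_q)^2}\ge C^{-1}Ke^{\sqrt{s_q}/2}.$$

In both cases $\sqrt{s_q}\le5\ell$. For large K, using (7), we obtain

$$\log G_q\ge1+\frac{\sqrt{s_q}}4\ge\frac{1+2s_q}{40\ell}\ge\frac{\omega_j+\dots+\omega_{j+q-1}}{40\ell}.$$

This proves (ii).

Now split the times 1, …, k − 1, from left to right, into single non-deep times and blocks [j, j + q) that start at deep times. Put $S=s_{k-1}$. If no deep time occurs, then $\log D_k\ge S/4\ge\sqrt S-1$.

Otherwise S is large. Only the last block can be incomplete. Its clock length is at most $1+50S^{2/3}$, and by (7) and the induction hypothesis its derivative is at least $\exp(-S^{1/3})$. Hence

$$\log D_k\ge\frac{S-1-50S^{2/3}}{40S^{1/3}}-S^{1/3}\ge\sqrt S.$$

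Since $\sqrt{s_k}\le\sqrt S+1$, (i) follows.

For (iii), Lemma 6(d) gives an absolute constant r such that $|U(u)|\le|u|-1$ when |u| ≥ r. Each excursion outside [−r, r] starts at a height of at most $C(\log(1/\tau)+s_k^{1/3})$, by Lemma 6(d) and regularity. Finally, one unit of the clock contains a bounded number of times with $|u_k|\le r$. □

The next lemma is the key to the exact order. It says that large distortion at a first close return forces two earlier close approaches.

**Lemma 9** *Let Kτ ≤ δ ≤ 1/2, and let θ be (δ, n − 1)-regular but not (δ, n)-regular. Put $L=\lceil s_n\rceil$ and $T=A_n/D_n$. Then either $T\le C_1L$, or there are m ≤ j < n with*

$$s_m\le L/1.9,\qquad d_m\le CL^3/T,\qquad d_j^2\le CL\tau/T. \tag{9}$$

*Proof* Let j < n with $u_j\in Z$ and $\eta_j\le\kappa$, and put p = p(j). For i < p, (7) gives

$$d_{j+i}\ge d_i(1-2\eta_jD_i/d_i).$$

The errors $2\eta_jD_i/d_i$ with $d_i<1$ have sum at most Cκ, and each of the others is at most 2κ. Given r < j + p, let m ∈ [1, j] be congruent to r modulo j. Apply the inequality along m, m + j, …, r, starting from the last index with $d_i=1$ if there is one. This gives

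$$d_r\ge0.9\,d_m. \tag{10}$$

Moreover, if m ≤ min(j, p) and j + m ≤ n, then (7) gives

$$s_n\ge s_j+0.9s_m\ge1.9s_m. \tag{11}$$

We claim that p ≤ n − j. Otherwise (10) and (11) apply with r = n. Regularity at m and failure at n then give $s_n^{1/3}-s_m^{1/3}<\log(10/9)<0.11$. But $s_n\ge\omega_j+\omega_n\ge1$, so by (11) this difference is at least $1-1.9^{-1/3}>0.19$. The claim follows.

Consequently, every block of Lemma 8(ii) ends by time n. Splitting into blocks from any starting time i, we get

$$|(U^{n-i})'(u_i)|\ge1\qquad(1\le i\le n). \tag{12}$$

Now write $T=1+\sum_{j<n}\omega_jT_j$, where $T_j^{-1}=d_j|(U^{n-j})'(u_j)|$. If $u_j\notin Z$ or $\eta_j>\kappa$, then $d_j|U'(u_j)|\ge1/C$, and (12) gives $T_j\le C$.

If $T>C_1L$ with $C_1$ large, some j has $T_j\ge T/(2L)$. This j must satisfy $u_j\in Z$ and $\eta_j\le\kappa$. Choose q as in (8). By (7) and (12),

$$\eta_jD_q\le C/T_j\le CL/T.$$

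Since $D_q\ge e^{-2}$, this bounds $d_j^2$ as in (9). By (8), it also gives $d_q\le CL^3/T$. Finally, apply (10) with r = q, and then (11). □

### 4.3 Dependence on the parameter

**Lemma 10** *Let $\theta=e^a\in[\tau/2,\tau]$ be (Kτ, n − 1)-regular, and let $|a'-a|\le\kappa_1/A_n$. For k ≤ n,*

$$|\partial_au_k(a')|\asymp D_k(a')\asymp D_k(a),\qquad |u_k(a')-u_k(a)|\le0.1,\qquad |s_k(a')-s_k(a)|\le1.$$

*For k < n, $d_k(a')/d_k(a)\in[1/2,2]$.*

*Proof* The chain rule gives

$$\frac{\partial_au_k}{(U^{k-1})'(u_1)}=\partial_au_1+\sum_{j<k}\frac{(\partial_aU/U')(u_j)}{(U^{j-1})'(u_1)}. \tag{13}$$

By Lemma 6(c), $|\partial_au_1|\asymp1$, and the sum is bounded by $C\tau\sum_j(d_jD_j)^{-1}$. At the parameter a, the terms with $d_j<1$ contribute at most

$$CK^{-1}\sum_j\omega_j\exp(s_j^{1/3}-\sqrt{s_j})\le C/K.$$

The other terms contribute at most Cτ log(1/τ), by Lemma 8(i) and (iii).

Within the stated range of a′, take the maximal interval around a on which $d_k$ (k < n) and $D_k$ (k ≤ n) change by a factor of at most 2. There the sum in (13) is still small, so $|\partial_au_k|\asymp D_k(a)$. Thus $u_k$ moves by at most $CD_k|a'-a|$. The points b and c move by at most $C\sigma|a'-a|$, which is smaller.

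It follows that the relative change of $d_k$ is at most $C\kappa_1$. By Lemma 6(b), the changes of $\log D_k$ and of $s_k$ are at most $CA_n|a'-a|\le C\kappa_1$. For small $\kappa_1$, the maximal interval is therefore the whole range. □

Let I = [log(τ/2), log τ]. Let $X^n(\delta)$ be the set of a ∈ I for which $e^a$ is not (δ, n)-regular.

**Lemma 11** *There are constants K and Γ such that, for small τ, $|X^n(\delta)|\le\Gamma\delta$ for all n and all δ ≥ Kτ.*

*Proof* We use induction on n, for all δ simultaneously. The set $X^0(\delta)$ is empty. Taking Γ ≥ 2, we may assume δ ≤ 1/2.

Split $X^n(\delta)$ into classes Y(ν, L, i). Here ν ≤ n is the first time at which regularity fails, $L=\lceil s_\nu\rceil$, and $2^i\le A_\nu/D_\nu<2^{i+1}$. For a in a class, let B(a) be the open interval of radius $\kappa_1/A_\nu$ centred at a. Let V(ν, L, i) be the union of the sets B(a) ∩ I over the class.

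On B(a), the point $u_\nu$ moves with speed $\asymp D_\nu\ge e^{-2}$, while 0, ±b and ±c move with speed O(σ). Therefore

$$|Y(\nu,L,i)\cap B(a)|\le C\delta e^{-L^{1/3}}/D_\nu\le C\delta e^{-L^{1/3}}2^i\,|B(a)\cap I|.$$

Every finite family of intervals has a subfamily with the same union and overlap at most two. Hence

$$|Y(\nu,L,i)|\le C\delta e^{-L^{1/3}}2^i\,|V(\nu,L,i)|.$$

On V(ν, L, i) we have $|u_\nu|\le1$ and $s_\nu\in[L-2,L+1]$. So, for fixed L and i, a parameter lies in a bounded number of these sets. Writing $V(L,i)=\bigcup_\nu V(\nu,L,i)$, we obtain

$$|X^n(\delta)|\le C\delta\sum_{L,i}e^{-L^{1/3}}2^i\,|V(L,i)|. \tag{14}$$

The terms with $2^i\le C_1L$ contribute at most $C_2\delta$, because |I| < 1.

Consider any other term with V(L, i) nonempty. Then (9) holds. Since $1.9^{-1/3}<0.81$, Lemma 10 gives

$$V(L,i)\subset X^{n-1}(\rho_1)\cap X^{n-1}(\rho_2),$$

where

$$\rho_1=CL^32^{-i}e^{0.81L^{1/3}},\qquad \rho_2=C(L\tau2^{-i})^{1/2}e^{L^{1/3}}.$$

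The centres of the boxes are (δ, ν − 1)-regular, so $\rho_1,\rho_2\ge\delta\ge K\tau$. The induction hypothesis applies to both thresholds. It gives

$$2^i|V(L,i)|\le\Gamma\,2^i\rho_1^{5/6}\rho_2^{1/6}\le C\Gamma L^3(2^i\tau)^{1/12}e^{0.85L^{1/3}}.$$

The inequality $\rho_1\ge K\tau$ also gives $2^i\tau\le CK^{-1}L^3e^{0.81L^{1/3}}$. Summing the geometric series in i, we see that these terms contribute to (14) at most

$$C\Gamma\delta K^{-1/12}\sum_LL^4e^{-0.08L^{1/3}}\le C_3K^{-1/12}\Gamma\delta.$$

Choose K with $C_3K^{-1/12}\le1/2$, and put $\Gamma=\max(2,2C_2)$. This closes the induction. □

**Theorem 3** *There are C, τ₀ > 0 such that, for 0 < τ ≤ τ₀,*

$$C^{-1}\tau^2\le|\mathcal B\cap(0,\tau)|\le|\mathcal N\cap(0,\tau)|\le C\tau^2,$$

*where |·| is Lebesgue outer measure.*

*Proof* Suppose that θ ∈ [τ/2, τ] is (Kτ, n)-regular for all n. The spherical metric on 𝕀 is du/cosh u. So the series (5) for $w=R(i\xi_c)$ is a constant multiple of $\sum_k\cosh(u_k)/D_k$. It converges by Lemma 8(i) and (iii). By Lemma 3, θ is convergent.

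By Lemma 11, the remaining θ ∈ [τ/2, τ] have measure at most ΓKτ². Summing over dyadic intervals gives the upper bound.

For the lower bound, put $\zeta_0=c$, and define $\zeta_k>b$ by $U(\zeta_k)=\zeta_{k-1}$. This is possible because U maps (b, ∞) increasingly onto ℝ. On this branch φ ≤ 3/8, and φ < 0 when h ≥ 2. Hence $\zeta_1>0.8$, and $\zeta_k$ grows at least linearly. Lemma 6(d) then gives $\zeta_k=k\log(1/\mu)+O(1)$.

The number of k with $\zeta_k<u_1$ is therefore

$$\frac{7\log(1/\theta)}{2\log(128/39)}+O(1).$$

It cannot be constant on $[\tau/C_4,\tau/2]$ if $C_4$ is a large constant. So some $\theta_0=e^{a_0}$ in this interval satisfies $u_1=\zeta_k$. With n = k + 1, we then have $u_n=c$.

Apply the preceding lemmas with $\theta_0$ in place of τ. For j < n we have $u_j\ge\zeta_1$, so $d_j\ge1/2$ and $\theta_0$ is $(K\theta_0,n-1)$-regular. Also $s_n\le C$, and hence $D_j\asymp1$ and $A_n\asymp1$.

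Let $|a-a_0|\le\gamma^2\theta_0$ and $|u-c(a)|\le\gamma\theta_0$. Lemmas 6(a), 7 and 10 give

$$|U^n(u)-c(a)|\le C\gamma^2\theta_0,\qquad |(U^n)'(u)|\le C\gamma.$$

For a small constant γ, the map $U^n$ is a contraction of this interval into itself. This produces an interval in ℬ ∩ (0, τ) of length $\asymp\theta_0^2\asymp\tau^2$. □

## 5 Real dynamics and examples

For 0 < θ ≤ 1, the cycles found above cannot be detected from real starting points.

**Theorem 4** *For every θ ∈ [−1/4, 1], almost every real starting point converges to ±1.*

*Proof* Let Ω be the set of real points whose orbits neither tend to ±1 nor reach ∞. By Lemma 2, Ω is a compact invariant subset of (−1, 1) without critical points. A non-repelling cycle in Ω would attract a critical point. But every critical orbit either tends to a root or stays in 𝕀, which is disjoint from Ω. So all cycles in Ω are repelling.

By Mañé's theorem, Ω is a hyperbolic set, and it therefore has zero length [19, Ch. III]. The preimages of ∞ are countable. □

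*Example 1* At h = 4 we have $Q(4)=-24(\theta-1)(4\theta-5)$ and $\varphi(4)=-3+6/(2\theta-1)$. So for θ = 5/4, the points ±i/√3 are superattracting fixed points of method (3) applied to x² − 1. This parameter lies in the range considered in [1].

*Example 2* For θ = 13/8 we have μ = 0, so R(∞) = 0. Then {0, ∞} is a superattracting cycle, and 13/8 ∈ ℬ.

*Example 3* For θ = 1, the trapped critical orbit begins

$$i/\sqrt3\ \mapsto\ i\sqrt3\ \mapsto\ -11i\sqrt3/27.$$

By Theorem 2, an arbitrarily small change of θ gives a method with an open set of non-convergent starting points. By Theorem 4, the method with θ = 1 still converges from almost every real point.

## 6 Conclusions

On quadratic polynomials with distinct roots, the behaviour of the family changes at θ = 0, which corresponds to method (2). Every θ ∈ [−1/4, 0] is convergent. For θ > 0, two critical points are trapped on an invariant circle, and no interval in (0, 13/8) ∪ (167/88, ∞) consists of convergent parameters. Yet the proportion of failing parameters in (0, τ) has exact order τ as τ → 0. A dense set of failures is therefore compatible with success for most small parameters.

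Two questions remain open. We have not proved density in (13/8, 167/88), where both pairs of free critical points lie on the invariant circle. Nor have we decided whether θ = 1 itself is convergent.

## References

1. P. Maroju, Á.A. Magreñán, Í. Sarría, A. Kumar, Local convergence of fourth and fifth order parametric family of iterative methods in Banach spaces. *J. Math. Chem.* **58**, 686–705 (2020)
2. J.A. Ezquerro, M.A. Hernández, An optimization of Chebyshev's method. *J. Complex.* **25**, 343–361 (2009)
3. A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, Increasing the convergence order of an iterative method for nonlinear systems. *Appl. Math. Lett.* **25**, 2369–2374 (2012)
4. J.H. Curry, L. Garnett, D. Sullivan, On the iteration of a rational function: computer experiments with Newton's method. *Commun. Math. Phys.* **91**, 267–277 (1983)
5. C. McMullen, Families of rational maps and iterative root-finding algorithms. *Ann. Math.* **125**, 467–493 (1987)
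6. A. Cordero, J.R. Torregrosa, P. Vindel, Dynamics of a family of Chebyshev–Halley-type methods. arXiv:1207.3685
7. B. Campos, J. Canela, P. Vindel, Dynamics of Newton-like root finding methods. arXiv:2501.04645
8. B. Campos, J. Canela, A. Rodríguez-Arenas, P. Vindel, Computing parameter planes of iterative root-finding methods with several free critical points. arXiv:2401.06207
9. J. Graczyk, G. Świątek, Generic hyperbolicity in the logistic family. *Ann. Math.* **146**, 1–52 (1997)
10. M. Lyubich, Dynamics of quadratic polynomials, I–II. *Acta Math.* **178**, 185–297 (1997)
11. A. Avila, M. Lyubich, W. de Melo, Regular or stochastic dynamics in real analytic families of unimodal maps. *Invent. Math.* **154**, 451–550 (2003)
12. T. Clark, S. van Strien, Conjugacy classes of real analytic one-dimensional maps are analytic connected manifolds. Preprint, arXiv:2304.00883 (2023)
13. M.V. Jakobson, Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. *Commun. Math. Phys.* **81**, 39–88 (1981)
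14. M. Benedicks, L. Carleson, On iterations of 1 − ax² on (−1, 1). *Ann. Math.* **122**, 1–25 (1985)
15. M. Tsujii, Positive Lyapunov exponents in families of one dimensional dynamical systems. *Invent. Math.* **111**, 113–137 (1993)
16. B. Gao, W. Shen, Summability implies Collet–Eckmann almost surely. *Ergod. Theory Dyn. Syst.* **34**, 1184–1209 (2014)
17. H. Takahasi, Q. Wang, Nonuniformly expanding 1D maps with logarithmic singularities. *Nonlinearity* **25**, 533–550 (2012)
18. J. Milnor, *Dynamics in One Complex Variable*, 3rd edn. (Princeton University Press, Princeton, 2006)
19. W. de Melo, S. van Strien, *One-Dimensional Dynamics* (Springer, Berlin, 1993)
20. J. Rivera-Letelier, A connecting lemma for rational maps satisfying a no-growth condition. *Ergod. Theory Dyn. Syst.* **27**, 595–636 (2007)
21. H. Grauert, On Levi's problem and the imbedding of real-analytic manifolds. *Ann. Math.* **68**, 460–472 (1958)
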